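# A TRADE-OFF BETWEEN COMPLEMENTARITY CONSTRAINTS AND LOCAL OPTIMALITY TESTS IN PIECEWISE QUADRATIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT reformulation of a bilevel program can have artificial local minimizers, so local optimality must be tested at several lower-level multipliers. We ask how far a better reformulation can reduce the number of tests. The follower minimizes a convex quadratic function plus a sum of maxima of affine functions under affine constraints, with $r$ affine functions in all. A reformulation may use arbitrary convex constraints together with $N$ complementarity pairs or integer variables, and the test points must serve for every upper-level objective. For an explicit program with $r=3k+1$, we prove that $N=o(k^2)$ forces at least $2^{(1-o(1))k}$ tests at some feasible point. The least $N$ for which $T\le 2^k$ tests suffice for this program is $(k-\log_2T)^2$, up to constant factors and an additive $O(k\log k)$. We also show that $O(r^2)$ complementarity pairs remove all artificial local minimizers from every program of the class. Our upper bounds do not limit the number of linear constraints.

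**Key words.** nonsmooth bilevel optimization, KKT reformulation, local optimal solutions, complementarity constraints, extended formulations, lower bounds

**AMS subject classifications.** 90C26, 90C33, 90C11, 90C31, 52B05

## 1. Introduction.

We study the optimistic bilevel program $(P)$:

$$\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\},\qquad S(x):=\arg\min_y\{f(x,y)\mid g_i(x,y)\le0,\ i=1,\dots,p\}.\tag{1.1}$$

Its feasible set is denoted by $M$, and we write $z=(x,y)$. Throughout, $F$ is continuous, $X$ is a polyhedron, the $g_i$ are affine, and

$$f(x,y)=f_0(x,y)+\sum_l\max_{j\in J_l}f_j(x,y).\tag{1.2}$$

Here $f_0$ is a polynomial of degree at most two that is convex in $y$, the $J_l$ are finitely many disjoint finite sets, and the $f_j$ with $j\in J_l$ are affine. We call $r:=p+\sum_l|J_l|\ge1$ the *size* of $(P)$. The class contains linear and quadratic followers, as well as followers with $\ell_1$, hinge, or anisotropic total variation terms.

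Dempe and Zemkoho [8] investigated the nonsmooth KKT reformulation

$$\min_{x,y,u}\{F(x,y)\mid x\in X,\ u\in\Lambda(x,y)\},\tag{1.3}$$

where $\Lambda(x,y)$ consists of the vectors $u$ with

$$0\in\partial_yf(x,y)+\sum_{i=1}^p u_i\nabla_yg_i(x,y),\qquad u\ge0,\quad g(x,y)\le0,\quad u^\top g(x,y)=0 .$$

Extending a theorem of Dempe and Dutta [6], they obtained the following link, which they proved for general locally Lipschitz data convex in $y$.

THEOREM 1.1 (local solutions and the KKT reformulation [8, Theorem 4.1]). *Let $(\bar x,\bar y)\in M$. Suppose that the lower-level Slater condition holds at $\bar x$, and that $f$ and the $g_i$ are Lipschitz in $y$ near $\bar y$, uniformly in $x$. Then $(\bar x,\bar y)$ is locally optimal for $(P)$ if and only if $(\bar x,\bar y,u)$ is locally optimal for (1.3) for every $u\in\Lambda(\bar x,\bar y)$.*

For smooth data satisfying in addition the constant rank condition, testing the vertices of $\Lambda(\bar x,\bar y)$ is enough [6]. Whether this persists for nonsmooth data is left open in [8, Remark 4.2]. Artificial local minimizers have since been studied for general implicit variables [4] and for duality-based reformulations [7]; see [1] for the effect of multipliers on stationarity. Levin, Kileel, and Boumal [11] showed that a parametrization creates no such minimizers, whatever the objective, exactly when it is an open map.

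These works analyze a given reformulation. Our aim is to determine how much Theorem 1.1 can be improved when the reformulation itself may be chosen freely from the following class.

DEFINITION 1.2 (lifts and test sets).

(i) *A* LIFT *of a set $M$, of* ORDER *$N=N_1+N_2$, is a set*

$$L=\{(z,w,\nu,\alpha,\beta)\in Q\mid \nu\in\mathbb Z^{N_1},\ \alpha,\beta\in\mathbb R_+^{N_2},\ \alpha^\top\beta=0\}$$

*whose projection onto the $z$-space is $M$. Here $Q$ is any convex set of finite dimension. The lift is* LINEAR *if $Q$ is a polyhedron and $N_1=0$. It is* FAITHFUL *if the projection $L\to M$ is a homeomorphism.*

(ii) *A set $W\subseteq L$ of points over $\bar z\in M$ is a* TEST SET *at $\bar z$ if the following holds for every continuous function $F$ of $z$: whenever all points of $W$ minimize $F$ locally on $L$, the point $\bar z$ minimizes $F$ locally on $M$.*

(iii) *The* TEST NUMBER *of $L$ is the least integer $T\ge1$ such that every $\bar z\in M$ has a test set with at most $T$ points. It is $\infty$ if there is no such integer.*

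Test sets for (1.3) are defined in the same way. Writing the subgradients in (1.3) as convex combinations of active gradients gives a linear lift of order $r$. Valid big-M formulations are lifts as well. A faithful lift has no artificial local minimizers, so its test number is one.

THEOREM 1.3 (order versus test number). *There are an absolute constant $C$ and, for each $k\ge2$, a program of size $3k+1$ with feasible set $M_k$, a strongly convex follower, and a single lower-level constraint $y_0\ge0$, such that the following hold.*

(i) *Every lift of $M_k$ of order $N$ has test number at least*

$$\frac1{2k}\,2^{\,k-2\sqrt{2N+k\log(2k)}} .$$

*This remains true if only linear $F$ are admitted in Definition 1.2(ii).*

(ii) *For every integer $1\le T\le2^k$, the set $M_k$ has a linear lift with test number at most $T$ and order at most $C\big((k-\log T)^2+k\big)$.*

(iii) *The feasible set of every program (1.1)–(1.2) of size $r$ has a faithful linear lift of order at most $Cr^2$.*

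Thus, in the worst case, lifts of subquadratic order need exponentially many tests, while a lift of quadratic order needs only one. Convexity of $Q$ is essential in (i), since otherwise one could take $Q=M$. Parts (ii) and (iii) are existence results, and their polyhedra may need exponentially many inequalities or more.

To our knowledge, (i) is the first lower bound on local optimality tests that holds for all lifts. Its proof uses the midpoint argument of Lubin, Vielma, and Zadik [12], applied here to descent sequences. This leads to a covering problem for halfspaces of the kind studied, in fixed dimension, in semigroup range searching [3, 5].

The closest relatives of (iii) are the logarithmic and embedding formulations of disjunctive constraints [10, 14, 15], from which we borrow the idea of taking the convex hull of encoded pieces. Their binary variables disconnect the pieces, so a faithful lift requires a different, continuous encoding.

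Section 2 collects the tools. Section 3 proves (i) and answers the question on vertices. Section 4 constructs the continuous encoding, and Section 5 derives (ii) and (iii) from it. Final comments are in Section 6.

Logarithms are to base two. We write "co" for the convex hull and $v^\pm$ for the componentwise positive and negative parts of a vector $v$. Constants in $O(\cdot)$ are absolute.

## 2. Basic concepts from polyhedral geometry and probability.

A *cell* of a finite arrangement of hyperplanes is a maximal nonempty set on which each defining affine function has constant sign in $\{-,0,+\}$.

The next lemma is standard. The use of volumes to count facets of 0/1-polytopes goes back to Bárány; see [9] and [16, Section 2.2].

LEMMA 2.1 (two counting bounds).

(i) *If $\Gamma_0\subset\mathbb R$ has $q$ elements, an affine subspace of $\mathbb R^k$ of dimension $j$ contains at most $q^j$ points of $\Gamma_0^k$.*

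(ii) *For $k\ge2$, the convex hull of a subset of $\{0,1\}^k$ has at most $(2k)^k$ nonempty faces.*

*Proof.* Some projection onto $j$ coordinates is injective on the subspace, which gives (i).

For (ii), use such a projection to make the polytope full-dimensional in $[0,1]^j$, and triangulate it without new vertices. Each $j$-simplex has volume at least $1/j!$, so there are at most $j!$ of them. Every nonempty face of the polytope has the same affine hull as a face of one of these simplices. The number of such faces is therefore at most $2^{k+1}k!\le(2k)^k$. $\square$

We use two facts from probability; see [2, Appendix A and Lemma 5.1.1].

*Chernoff's bound.* Among $n$ independent uniform signs, at most $n/4$ are negative with probability at most $\exp(-n/8)$.

*The Lovász local lemma.* Consider finitely many events, each determined by some members of a family of independent random variables. Call two events neighbors if they share a variable. Suppose there are numbers $x_{\mathcal E}\in(0,1)$ with

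$$\Pr(\mathcal E)\le x_{\mathcal E}\prod_{\mathcal E'\text{ neighbor of }\mathcal E}(1-x_{\mathcal E'})\quad\text{for every event }\mathcal E.\tag{2.1}$$

Then, with positive probability, none of the events occurs.

## 3. A lower bound for the test number.

Let $k\ge1$. The leader chooses $x=(a,b,s,\tau)$ in

$$X_k:=\{(a,b,s,\tau)\mid a\in[0,1]^k,\ b\in[0,k],\ 0\le s_i\le\tau\le1,\ i=1,\dots,k\}.$$

The follower chooses $y=(y_0,\dots,y_k)$ by solving

$$\min_{y:\ y_0\ge0}\ \tfrac12\|y\|^2+by_0-\sum_{i=1}^ka_iy_i+\sum_{i=1}^k\max\{0,\varphi_i,\psi_i\},\tag{3.1}$$

where $\varphi_i:=y_i-s_i$ and $\psi_i:=y_i-y_0-\tau+s_i$. Let $M_k$ be the resulting bilevel feasible set. The lower-level constraint satisfies the Slater and linear independence conditions everywhere.

Denote by $B$ the closed set of all $(\varphi,\psi,c,\theta)\in\mathbb R^4$ such that $(1-c,\,c-\theta,\,\theta)$ is nonnegative and vanishes in every position where $(0,\varphi,\psi)$ does not attain its maximum. Put $c_i:=a_i-y_i$. By the subdifferential formula for a maximum, $u\in\Lambda(x,y)$ if and only if there is $\theta\in\mathbb R^k$ with

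$$\begin{gathered}(\varphi_i,\psi_i,c_i,\theta_i)\in B,\quad i=1,\dots,k,\\ u=b+y_0-\sum_{i=1}^k\theta_i,\qquad u\ge0,\quad y_0\ge0,\quad uy_0=0 .\end{gathered}\tag{3.2}$$

On $M_k$ we have $y\ge0$. Indeed, $y_i<0$ for some $i\ge1$ would give $\varphi_i,\psi_i<0$, hence $c_i=0$ and $y_i=a_i\ge0$. It also follows from (3.2) that $y_i\le1$ for $i\ge1$ and that $y_0\le k$.

For $a\in[0,1]^k$ and $b\in[0,k]$, let $z(a,b)$ be the point with these values of $a,b$ and with $s=0$, $\tau=0$, $y=0$. Taking $\theta=0$ in (3.2) shows that $z(a,b)\in M_k$. For $\sigma\in\{0,1\}^k$, define the linear objective

$$F_\sigma(z):=\sum_{i=1}^k\big[y_i+(1-\sigma_i)s_i+\sigma_i(\tau-s_i)\big]-\tau .\tag{3.3}$$

It vanishes at every point $z(a,b)$.

PROPOSITION 3.1 (descent at $z(a,b)$). *The point $z(a,b)$ fails to minimize $F_\sigma$ locally on $M_k$ if and only if $a^\top\sigma\le b$. For $u\in\Lambda(z(a,b))$, the point $(z(a,b),u)$ fails to be locally optimal for (1.3) with $F=F_\sigma$ if and only if $u=b-a^\top\sigma$.*

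*Proof.* Let $a^\top\sigma\le b$. For $\tau\in(0,1]$, put $s=\tau\sigma$ and $y=0$. Then (3.2) holds with $\theta_i=\sigma_ia_i$ and $u=b-a^\top\sigma$, while $F_\sigma=-\tau$. Letting $\tau\downarrow0$ proves both "if" parts.

Conversely, let $z\in M_k$ satisfy (3.2) and $F_\sigma(z)<0$. Each bracket in (3.3) is nonnegative. If $\sigma_i=1$, then $\varphi_i=y_i+(\tau-s_i)-\tau\le F_\sigma(z)<0$, so $\theta_i=c_i$. If $\sigma_i=0$, then $\psi_i\le y_i+s_i-\tau\le F_\sigma(z)<0$, so $\theta_i=0$. Thus at every such point

$$0\le u=b+y_0-\sum_{i=1}^k\sigma_i(a_i-y_i).$$

Passing to the limit along a descent sequence proves both "only if" parts. $\square$

COROLLARY 3.2 (vertices do not suffice in the nonsmooth case). *For $a_i=2^{-i}$ and $b=1$, the multiplier set at $z(a,b)$ is the segment $[2^{-k},1]$. Every test set for (1.3) at this point contains all $2^k$ multipliers $j2^{-k}$, $j=1,\dots,2^k$.*

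*Proof.* At this point, (3.2) allows exactly the values $\theta_i\in[0,a_i]$. The numbers $b-a^\top\sigma$ are the listed multipliers, so Proposition 3.1 applies. $\square$

This answers the question in [8, Remark 4.2] negatively, already for $k=2$ and under linear independence.

Now let $L$ be any lift of $M_k$ of order $N$. The *type* of a point $e=(z,w,\nu,\alpha,\beta)\in L$ is the pair $(\nu\bmod2,\ \operatorname{sign}(\alpha-\beta))$. There are at most $3^N$ types. We say that a point $e\in L$ over $z(a,b)$ *detects* $\sigma$ if it does not minimize $F_\sigma$ locally on $L$.

LEMMA 3.3 (transfer of descent between points of equal type). *Let $e,e'\in L$ have the same type and lie over $z(a,b)$ and $z(a',b')$, respectively. If $e$ detects $\sigma$ and $a^\top\sigma=b$, then $a'^\top\sigma\le b'$.*

*Proof.* Choose $e^n\to e$ in $L$ with $F_\sigma(z^n)<0$. For large $n$ we have $\nu^n=\nu$, so $(\nu^n+\nu')/2$ is integral. If $\alpha_i'>0$, then $\alpha_i>0$, and hence $\beta_i^n=0$ for large $n$. Likewise, $\beta_i'>0$ implies $\alpha_i^n=0$. Therefore $(\alpha^n+\alpha')^\top(\beta^n+\beta')=0$.

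Since $Q$ is convex, the midpoints $(e^n+e')/2$ belong to $L$. Their projections lie in $M_k$, have negative $F_\sigma$-values, and converge to $z\big(\frac{a+a'}2,\frac{b+b'}2\big)$. Proposition 3.1 gives $(a+a')^\top\sigma\le b+b'$. Subtracting $a^\top\sigma=b$ completes the proof. $\square$

*Proof of Theorem 1.3(i).* Suppose that each $z(a,b)$ has a set of at most $T$ points that is a test set for the objectives $F_\sigma$. For a type $\pi$, let $R_\pi$ consist of all $\sigma$ that are detected by some point of type $\pi$ lying over some $z(a,b)$ with $a^\top\sigma=b$.

Fix an integer $q\ge2$ and let $\Gamma:=\{0,\frac1q,\dots,\frac{q-1}q\}^k$. For $a\in\Gamma$, the function $\sigma\mapsto a^\top\sigma$ takes at most $kq$ values on $\{0,1\}^k$. Hence there is $b(a)\in[0,k]$ such that

$$H_a:=\{\sigma\in\{0,1\}^k\mid a^\top\sigma=b(a)\}$$

has at least $2^k/(kq)$ elements. By Proposition 3.1, each $\sigma\in H_a$ is detected by a member of the test set at $z(a,b(a))$. The type $\pi$ of one member therefore satisfies

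$$|R_\pi\cap H_a|\ge\frac{2^k}{kqT}.\tag{3.4}$$

Lemma 3.3, with this member as $e'$, shows that $a^\top\sigma\le b(a)$ for all $\sigma\in R_\pi$. Consequently, $G(a):=\operatorname{co}(R_\pi\cap H_a)$ is a nonempty face of $\operatorname{co}R_\pi$. By Lemma 2.1(ii), at most $3^N(2k)^k$ different polytopes occur as $G(a)$.

By (3.4) and Lemma 2.1(i), we have $\dim G(a)\ge k-\log(kqT)$. The vector $a$ is orthogonal to all differences of points of $G(a)$. It thus lies in a subspace of dimension at most $\log(kqT)$ that is determined by $G(a)$. Applying Lemma 2.1(i) to $\Gamma$, we obtain

$$q^k\le3^N(2k)^k\,q^{\log(kqT)} .$$

Put $E:=2N+k\log(2k)$ and choose $q=2^j$ with $j=\lceil\sqrt E\,\rceil$. Taking logarithms gives $jk\le E+j\log(kT)+j^2$. Hence

$$\log(kT)\ge k-j-E/j\ge k-2\sqrt E-1,$$

which is the asserted bound. $\square$

REMARK 3.4 (smooth and unconstrained followers). Introducing epigraph variables for the maxima turns (3.1) into a convex quadratic program with $3k+1$ affine constraints. Its bilevel feasible set is the graph of a continuous map on $M_k$. Each lift of that set is thus a lift of $M_k$, and test sets remain test sets. The lower bound therefore also holds in the smooth constant rank setting of [6].

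Alternatively, one can drop $y_0\ge0$ and add $(k+1)\max\{0,-y_0\}$ to (3.1). For $x\in X_k$ this does not change the solution, since the new objective is strictly decreasing in $y_0$ on $y_0<0$. Problem (1.3) then has no multipliers, and its only nonlinear constraint is $0\in\partial_yf(x,y)$. Replacing this one inclusion by convex and complementarity constraints, without creating artificial local minimizers, takes $\Omega(k^2)$ pairs. This quantifies the view of [8] that the inclusion distinguishes (1.3) from ordinary programs with complementarity constraints.

## 4. Faithful lifts of unions of polyhedra.

We first reduce the construction of a faithful lift to that of a piecewise linear map whose signs identify a piece.

LEMMA 4.1 (lifts from sign patterns). *Let $\mathcal C\subseteq\mathbb R^D$ be the union of finitely many polyhedral cones, called pieces, and let $\Psi:\mathcal C\to\mathbb R^N$ be linear on each piece. Suppose that for every $\omega\in\{-1,1\}^N$ the set*

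$$\mathcal C_\omega:=\{\zeta\in\mathcal C\mid\omega_i\Psi_i(\zeta)\ge0,\ i=1,\dots,N\}$$

*is contained in one piece. Then there is a polyhedral cone $Q$ with*

$$\{(\zeta,\alpha,\beta)\in Q\mid\alpha,\beta\ge0,\ \alpha^\top\beta=0\}=\{(\zeta,\Psi(\zeta)^+,\Psi(\zeta)^-)\mid\zeta\in\mathcal C\}.\tag{4.1}$$

*Proof.* The right-hand side is a finite union of polyhedral cones. Let $Q$ be their sum, so that "$\supseteq$" holds.

A point $(\zeta,\alpha,\beta)$ on the left is a finite sum of points $(\zeta^l,\Psi(\zeta^l)^+,\Psi(\zeta^l)^-)$. Put $\omega_i=1$ if $\beta_i=0$, and $\omega_i=-1$ otherwise. In the second case $\alpha_i=0$. Hence all $\zeta^l$ lie in $\mathcal C_\omega$, and so in one piece. That piece contains $\zeta$, and linearity gives $\Psi(\zeta)=\alpha-\beta$. By complementarity, $\alpha=\Psi(\zeta)^+$ and $\beta=\Psi(\zeta)^-$. $\square$

To construct $\Psi$, we assign a word of signs to each face of a triangulation. A point must transmit the words of up to $D$ nested faces, and giving each its own coordinates would lose a factor of $D$. We let the words share coordinates and choose their lengths as in Shannon coding.

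Let $\Delta$ be a finite simplicial complex whose $\Phi$ maximal faces all have $D$ vertices. For a face $\rho$, possibly empty, let $\Phi(\rho)$ be the number of maximal faces containing it. Define

$$h(\rho):=\Big\lceil\log\frac{\Phi}{\Phi(\rho)}\Big\rceil,\qquad \ell(\rho):=200\big(h(\rho)+D|\rho|\big).$$

With $H:=\lceil\log\Phi\rceil$, we have $0\le h\le H$ and $\ell\le\ell^*:=200(H+D^2)$. Along any chain of faces, $h$ is nondecreasing and $\ell$ is strictly increasing.

A *ladder* is a chain of faces $\rho_s\subset\rho_{s+1}\subset\dots\subset\rho_t$ with $0\le s<t$ and $|\rho_j|=j$. Its *range* is $I:=\{\ell(\rho_s)+1,\dots,\ell(\rho_t)\}$, and its *weight* is the integer

$$\mu:=|I|/200=h(\rho_t)-h(\rho_s)+D(t-s)\ge D(t-s)\ge(t-s)^2.\tag{4.2}$$

Two ladders $(\rho_j)_{j=s}^t$ and $(\rho_j')_{j=s}^t$ are *rivals* if they have the same range, $\rho_s=\rho'_s$, and $\rho_j\ne\rho_j'$ for $s<j\le t$.

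Suppose that each nonempty face $\rho$ is given a vector $\varepsilon(\rho)\in\{-1,1\}^{\ell^*}$. A *word* of a ladder is then any vector $(\varepsilon_i(\rho_{j(i)}))_{i\in I}$, where $j:I\to\{s+1,\dots,t\}$ is nondecreasing.

LEMMA 4.2 (separation of rival ladders). *The vectors $\varepsilon(\rho)$ can be chosen so that, for any two rivals with range $I$, every word of the first differs from every word of the second in more than $|I|/4$ positions.*

*Proof.* Choose all signs independently and uniformly, and regard each vector $\varepsilon(\rho)$ as one random variable. For each pair of rivals, consider the event that the conclusion fails for this pair. We give the event the weight $\mu$ of the two ladders.

The number of nondecreasing maps $I\to\{s+1,\dots,t\}$ is

$$\binom{|I|+t-s-1}{t-s-1}\le\binom{201\mu}{\mu}\le(201\,\mathrm e)^\mu\le\exp(6.5\mu).$$

For two fixed maps, the products of corresponding letters of the two words are independent uniform signs. By Chernoff's bound, the event has probability at most $\exp(13\mu-25\mu)=\exp(-12\mu)$.

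Next we count the ladders of weight $\mu$ with a given bottom face $\rho$. By (4.2), the top face $\rho'$ satisfies $h(\rho')\le h(\rho)+\mu-D$. Therefore

$$\Phi(\rho')\ge\Phi\,2^{-h(\rho')}\ge\Phi(\rho)\,2^{D-\mu-1}.$$

Each maximal face has $2^D$ subsets, so $\sum_{\rho'\supseteq\rho}\Phi(\rho')\le2^D\Phi(\rho)$. There are thus at most $2^{\mu+1}$ possible top faces. Each gives $(t-s)!\le2^{(t-s)^2-1}\le2^{\mu-1}$ ladders. In total there are at most $4^\mu$ ladders and $16^\mu$ pairs.

If an event involves the variable of a given face, its bottom face is one of the at most $2^D\le2^\mu$ subsets of that face. Each variable therefore occurs in at most $32^\mu$ events of weight $\mu$.

Put $x_{\mathcal E}:=\exp(-6\mu)$ for an event $\mathcal E$ of weight $\mu$. Since $\sum_{\mu\ge1}32^\mu\exp(-6\mu)<1/2$, the product of $1-x_{\mathcal E}$ over all events involving one variable is at least $1/2$. An event of weight $\mu$ involves at most $2(t-s)\le2\mu$ variables. The right-hand side of (2.1) is thus at least $\exp(-6\mu)4^{-\mu}\ge\exp(-12\mu)$, and the local lemma applies. $\square$

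THEOREM 4.3 (faithful lifts of unions of cells). *Let $M\subseteq\mathbb R^d$, $d\ge1$, be a closed union of cells of an arrangement of $K$ hyperplanes. Then $M$ has a faithful linear lift of order $O(d\log(K+1)+d^2)$.*

*Proof.* We may assume that $M\neq\emptyset$.

*Step 1: triangulation.* Put $D:=d+1$. Homogenize the hyperplanes and add the $D$ coordinate hyperplanes. The closed cells of this arrangement are pointed cones covering $\mathbb R^D$. Let $\mathcal C$ be the union of those cones whose relative interior meets $M\times\{1\}$. Since $M$ is a closed union of cells, $(z,1)\in\mathcal C$ if and only if $z\in M$.

Choose a vector in the relative interior of each nonzero cone of the arrangement, and call the dimension of the cone its *color*. Let $\Delta$ consist of the sets of chosen vectors whose cones form a chain. This is the barycentric subdivision, and each maximal face has one vertex of each color $1,\dots,D$.

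In a maximal chain, the span of each lower-dimensional cone is cut from the next larger span by one hyperplane. Given the spans, each cone is determined by the next smaller cone and a choice of side. Hence

$$\Phi\le(2(K+D))^D.\tag{4.3}$$

Every $\zeta\in\mathbb R^D$ has a unique representation $\zeta=\sum_{v\in\rho}\lambda_vv$ with $\rho\in\Delta$ and all $\lambda_v>0$. We call $\rho$ the *support* of $\zeta$. If $\zeta\in\mathcal C$, the cone generated by its support lies in $\mathcal C$. Write $\lambda^c$ for the coefficient of the vertex of color $c$, with $\lambda^c:=0$ if the support has no such vertex.

List the support as $v_1,\dots,v_t$ in order of nonincreasing coefficients. Put $\rho_j:=\{v_1,\dots,v_j\}$ and $\delta_j:=\lambda_{v_j}-\lambda_{v_{j+1}}$, where $\lambda_{v_{t+1}}:=0$, and let $\delta_j:=0$ for $j>t$. Then

$$\zeta=\sum_{j=1}^t\delta_j\sum_{v\in\rho_j}v .$$

The numbers $\delta_j$, and the faces $\rho_j$ with $\delta_j>0$, do not depend on how ties are broken. Fixing such a chain and letting $\delta_1,\dots,\delta_t\ge0$ vary gives a polyhedral cone, which we call a piece. The set $\mathcal C$ is a union of pieces.

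*Step 2: the map $\Psi$.* Take the signs from Lemma 4.2, put $A:=4D^2+1$, and fix an injection $\kappa:\{0,\dots,H\}\to\{-1,1\}^{\lceil\log(H+1)\rceil}$. The components of $\Psi(\zeta)$ are

$$\lambda^c-\lambda^{c'},\qquad1\le c<c'\le D,\tag{4.4}$$

$$\delta_j-2A^{D\ell^*}\sum_{l>j}\delta_l,\qquad j=1,\dots,D,\tag{4.5}$$

$$\delta_j\,\kappa(h(\rho_j)),\qquad j=1,\dots,D,\tag{4.6}$$

$$\sum_{j\le t:\ \ell(\rho_j)\ge i}A^{ij}\delta_j\,\varepsilon_i(\rho_j),\qquad i=1,\dots,\ell^*,\tag{4.7}$$

where (4.6) is the zero vector for $j>t$. Each component has the form $\sum_j\delta_j\gamma(\rho_j)$ for a function $\gamma$ on faces. Hence $\Psi$ is well defined, linear on each piece, and continuous.

The number of components is at most

$$D^2+D\lceil\log(H+1)\rceil+200(H+D^2)=O(H+D^2).$$

By (4.3), this is $O(d\log(K+1)+d^2)$.

*Step 3: compatible signs force nested supports.* Let $\zeta,\zeta'$ have supports of sizes $1\le t\le t'$, and suppose that no component of $\Psi$ has strictly opposite signs at these two points. We mark the quantities belonging to $\zeta'$ with primes and claim that $\rho_t=\rho_t'$.

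At $\zeta$, component (4.5) with $j=t$ equals $\delta_t>0$. Therefore

$$\delta_t'\ge2A^{D\ell^*}\sum_{l>t}\delta_l'.\tag{4.8}$$

Since $\delta'_{t'}>0$, we get $\delta_t'>0$. Now (4.6) gives $h(\rho_t)=h(\rho_t')$, so $\ell(\rho_t)=\ell(\rho_t')$.

Suppose that $\rho_t\ne\rho_t'$. Let $s<t$ be the largest index with $\rho_s=\rho_s'$, where $\rho_0=\rho_0'=\emptyset$. The ladders $(\rho_j)_{j=s}^t$ and $(\rho'_j)_{j=s}^t$ are rivals. Let $I$ be their range and $\mu$ their weight.

For $i\in I$, the sum (4.7) at $\zeta$ runs over an interval of indices that ends at $t$, is contained in $\{s+1,\dots,t\}$, and can only shrink as $i$ grows. Let $j(i)$ be the largest index in this interval that maximizes $A^{ij}\delta_j$. Increasing $i$ by one multiplies the $j$th number by $A^j$, which favors larger indices. Hence $j(i)$ is nondecreasing. Define $j'(i)$ for $\zeta'$ in the same way, using only indices $j\le t$.

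Call $i\in I$ *ambiguous* for $\zeta$ if two of the positive numbers among $A^{ij}\delta_j$, $s<j\le t$, have a ratio in $[1/(2D),2D]$. Define ambiguity for $\zeta'$ likewise. Since $A>4D^2$, each pair of indices makes at most one $i$ ambiguous for each point. By (4.2), at most $(t-s)^2\le\mu\le|I|/4$ positions are ambiguous for one point or the other.

Consider any other position $i\in I$. At both points, the terms of (4.7) with $j\le t$, other than the selected one, have total modulus less than half that of the selected term. By (4.8), the terms with $j>t$ at $\zeta'$ have total modulus at most $\delta_t'/2$, which is at most half that of the selected term. So (4.7) is nonzero at both points, with signs $\varepsilon_i(\rho_{j(i)})$ and $\varepsilon_i(\rho'_{j'(i)})$, respectively.

By Lemma 4.2, these two words differ in more than $|I|/4$ positions, hence in a position that is ambiguous for neither point. This contradicts the assumption on $\zeta,\zeta'$ and proves the claim.

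*Step 4: conclusion.* Fix $\omega$, and choose a point of $\mathcal C_\omega$ whose support $\rho$ has maximal size. By Step 3, the support of every point of $\mathcal C_\omega$ is contained in $\rho$.

Through (4.4), the vector $\omega$ prescribes a weak inequality between $\lambda^c$ and $\lambda^{c'}$ for each pair of colors. Every tournament has a Hamiltonian path, so there is one ordering of the colors along which the coefficients of all points of $\mathcal C_\omega$ are nonincreasing. Thus $\mathcal C_\omega$ lies in a single piece with top face $\rho$, and this piece is contained in $\mathcal C$.

Apply Lemma 4.1 and fix $\zeta=(z,1)$ in (4.1). The resulting linear lift is the graph of a continuous map on $M$, so it is faithful. $\square$

## 5. Upper bounds for bilevel programs.

*Proof of Theorem 1.3(iii).* Let $\chi(z)\in\mathbb R^r$ list the values of the affine functions $g_i$ and $f_j$, using disjoint indices for the two kinds. Let $V$ be the span of their gradients with respect to $y$, so that $\dim V\le r$.

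For $\chi\in\mathbb R^r$, let $I(\chi)$ consist of the constraint indices $i$ with $\chi_i=0$ and, for each $l$, the indices at which $\chi$ attains its maximum over $J_l$. For such an index set $I$, put

$$P(I):=\sum_l\operatorname{co}\{\nabla_yf_j\mid j\in J_l\cap I\}+\operatorname{cone}\{\nabla_yg_i\mid i\in I\}\subseteq V.$$

Define

$$M_0:=\{(\chi,v)\in\mathbb R^r\times V\mid\chi_i\le0\text{ for all constraint indices }i,\ v\in P(I(\chi))\}.$$

The constraints are affine and $f(x,\cdot)$ is finite and convex, so the KKT conditions characterize $S(x)$ [13, Sections 23 and 28]. Therefore

$$M=\{z\mid x\in X,\ (\chi(z),-\nabla_yf_0(z))\in M_0\}.\tag{5.1}$$

The set $M_0$ is closed, because $\chi^n\to\chi$ implies $I(\chi^n)\subseteq I(\chi)$ for large $n$, and $P(I)$ is closed and grows with $I$.

Each $P(I)$ is the linear image of a polyhedron defined by equations and at most $r$ inequalities. Preimages of faces are faces, so $P(I)$ has at most $2^r$ facets. Within $V$, it is thus described by at most $2^r$ inequalities and $r$ equations. Collect these hyperplanes for all $I$, and add the hyperplanes $\chi_i=0$ and $\chi_j=\chi_{j'}$. Then $M_0$ is a union of cells of an arrangement of at most $2^r(2^r+r)+r^2$ hyperplanes, in dimension at most $2r$.

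By Theorem 4.3, $M_0$ has a faithful linear lift of order $O(r^2)$. Substituting the affine map in (5.1) and adding $x\in X$ gives a faithful linear lift of $M$ of the same order. $\square$

*Proof of Theorem 1.3(ii).* Fix $t\in\{1,\dots,k\}$ and put $k':=k-t+1$. We construct a linear lift of order $O(k'^2+t)$ with test number at most $t2^{t-1}$.

For fixed $z\in M_k$, the values of $\theta_i$ allowed by the first line of (3.2) form one of the sets $\{0\}$, $\{c_i\}$, or $[0,c_i]$. If two of $\theta_1,\dots,\theta_t$ lie strictly inside their intervals, move them in opposite directions, keeping their sum fixed, until one reaches an endpoint. Repeating this, we find $j\le t$ and $\omega\in\{0,1\}^{\{1,\dots,t\}\setminus\{j\}}$ such that (3.2) has a solution with

$$\theta_i=\omega_ic_i\qquad\text{for all }i\le t,\ i\ne j.\tag{5.2}$$

For each of the $t2^{t-1}$ pairs $\iota=(j,\omega)$, let $M^\iota$ be the set of $z\in M_k$ for which such a solution exists. These sets are closed and cover $M_k$.

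Let $G$ be the graph of the solution map of (3.1) with $k'$ in place of $k$ and with unrestricted $x$. Put $Z:=X_k\times[0,k]^{k+1}\supseteq M_k$. A point $z\in Z$ lies in $M^\iota$ exactly when both of the following hold:

- $(\varphi_i,\psi_i,c_i,\omega_ic_i)\in B$ for the $t-1$ indices in (5.2);
- deleting $a_i,s_i,y_i$ for these indices and replacing $b$ by $b-\sum_i\omega_ic_i$ yields a point of $G$.

Hence $M^\iota=\{z\in Z\mid\xi_\iota(z)\in B^{t-1}\times G\}$ for an affine map $\xi_\iota$.

The set $B$ has a faithful linear lift of order three. Indeed, complementarity of the nonnegative vectors $(\eta,\eta-\varphi,\eta-\psi)$ and $(1-c,c-\theta,\theta)$ describes $B$ and forces $\eta=\max\{0,\varphi,\psi\}$. Together with part (iii), this gives a faithful linear lift $L'$ of $B^{t-1}\times G$ of order $O(k'^2+t)$.

Choose distinct vectors $\gamma_\iota\in\{0,1\}^{2t}$ and form the polytope

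$$Q_0:=\operatorname{co}\bigcup_\iota\{(z,\xi_\iota(z),\gamma_\iota)\mid z\in Z\}.$$

Let $L$ consist of all $(z,\xi,\gamma)\in Q_0$ with $\gamma^\top(\mathbf 1-\gamma)=0$, each paired with a point of $L'$ over $\xi$. The complementarity condition makes $\gamma$ a vertex of the unit cube. Hence $\gamma=\gamma_\iota$ and $\xi=\xi_\iota(z)$ for some $\iota$.

Thus $L$ is a linear lift of $M_k$ of order $O(k'^2+t)$, and it is a disjoint union of sets that project homeomorphically onto the $M^\iota$. Every descent sequence converging to $\bar z$ has a subsequence in one $M^\iota$, and this subsequence lifts to a sequence converging to a point over $\bar z$. The points over $\bar z$, of which there are at most $t2^{t-1}$, therefore form a test set.

Finally, take the largest $t\le k$ with $t2^{t-1}\le T$. Either $t=k$, or $k2^t\ge(t+1)2^t>T$. In both cases $k'\le k-\log T+\log(2k)$, so the order is $O((k-\log T)^2+k)$. $\square$

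COROLLARY 5.1 (the trade-off curve). *For $k\ge2$ and an integer $1\le T\le2^k$, let $N_k(T)$ be the least order of a lift of $M_k$ with test number at most $T$. Then*

$$\tfrac1{16}(k-\log T)^2-k\log(2k)\ \le\ N_k(T)\ \le\ C\big((k-\log T)^2+k\big).$$

*Among programs (1.1)–(1.2) of size at most $r$, the worst-case order needed for a faithful lift is $\Theta(r^2)$ as $r\to\infty$. The same holds for lifts with test number one.*

*Proof.* Theorem 1.3(i) gives $k-\log T\le\log(2k)+2\sqrt{2N+k\log(2k)}$. Squaring, we obtain

$$(k-\log T)^2\le2\log^2(2k)+16N+8k\log(2k)\le16N+16k\log(2k).$$

The upper bound is Theorem 1.3(ii). For the last two assertions, take $T=1$ and $k=\lfloor(r-1)/3\rfloor$, and use Theorem 1.3(iii). $\square$

## 6. Conclusion and extensions.

The need to test many multipliers in Theorem 1.1 is shared, in the worst case, by all reformulations built from convex constraints and a subquadratic number of complementarity pairs or integer variables. For the class (1.1)–(1.2), a quadratic number of pairs is necessary in the worst case, and always sufficient, to reduce the test to a single point.

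The bounds of Corollary 5.1 agree up to a constant factor once $k-\log T$ exceeds a sufficiently large multiple of $\sqrt{k\log k}$. We do not know whether the term $k\log(2k)$ can be replaced by $O(k)$. We also leave open whether order $O(r^2)$ can be attained by a faithful linear lift with only polynomially many linear constraints. Reformulations with further nonconvex constraints, such as bilinear duality gap inequalities, lie outside Definition 1.2, and our lower bound makes no claim about them.
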